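# On confidence bands for nonparametric regression in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform confidence bands for local polynomial regression on a product design with $n^d$ points are studied when the number $d$ of covariates may grow. The classical extreme value calibration with bandwidth $h$ is shown to have the nominal level if and only if $d(\log\log(1/h))^2=o(\log(1/h))$, and its limiting coverage is determined beyond this range. For tensor product fits, an explicit critical value built from Hermite polynomials is shown to be valid without restriction on $d$. For fixed $n$ and $h$ its error in level decays exponentially in $d$. The results rest on a dimension-free approximation for the maximum of a smooth Gaussian field over a box. For fields of product type and $d\to\infty$ the box may even shrink: the approximation holds if its diagonal exceeds $\sqrt{12\log d}$ correlation lengths by a fixed factor, and the constant 12 is sharp.

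**Keywords and Phrases:** Confidence bands, Growing dimension, Local polynomial estimator, Euler characteristic, Rice formula.

**AMS Subject Classification:** 62G08, 62G15, 60G15, 60G70

## 1 Introduction

A simultaneous confidence band requires a quantile of the maximal deviation of an estimator. Closed formulas for this quantile come from extreme value theory and are derived for a fixed number of covariates. We consider the model

$$Y_{\mathbf i}=f(\mathbf t_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \mathbf i\in\{1,\dots,n\}^d, \tag{1}$$

with a deterministic product design in $[0,1]^d$. Proksch (2016) proved a Gumbel limit theorem for local polynomial estimators in this model as $n\to\infty$. However, (1) is a full factorial experiment, and its sample size $N=n^d$ can also grow through the number of factors. We ask for which $d$ the limit theorem remains true, and what replaces it for larger $d$.

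The extreme value approach goes back to Bickel and Rosenblatt (1973) and, in several variables, to Rosenblatt (1976). Konakov and Piterbarg (1984) obtained approximations with polynomial accuracy, and the underlying Gaussian theory is presented in Piterbarg (1996). Sun and Loader (1994) calibrated bands by the tube formula. Taylor et al. (2005) and Azaïs and Wschebor (2008) proved that the expected Euler characteristic approximates the tail of a smooth Gaussian maximum with exponentially small relative error. Exponentiating it to approximate the whole distribution is a familiar heuristic (Aldous (1989), Colombi et al. (2011)). In all of this work the dimension is fixed, as it is in recent contributions such as Chang et al. (2026). The bootstrap bands of Chernozhukov et al. (2014) need no limit law, but require the simulation of a supremum over a $d$-dimensional set.

In growing dimension, Rice formulas have been applied to random landscapes (Fyodorov (2004)) and to upper bounds for norms of random tensors (Dartois and McKenna (2024)). Subag and Zeitouni (2017) proved a Gumbel law for the spherical $p$-spin model, and Cai et al. (2013) found dimension-dependent transitions for extreme angles between random vectors. These results do not cover the fields arising from (1).

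In this paper we prove an approximation for the law of a Gaussian maximum whose relative error is a negative power of the volume of the index set, with constants independent of $d$ (Theorem 1). For product fields we find the sharp size of the index set at which the approximation breaks down (Theorem 2). We deduce explicit critical values in model (1) (Theorems 3 and 4) and the exact range of validity of the classical ones (Theorem 5).

The assumptions are collected in Section 2. Section 3 treats Gaussian fields and Section 4 the regression model, and the proofs follow in Sections 5 and 6. We start from the representation of the density of the maximum used by Taylor et al. (2005) and Azaïs and Wschebor (2008), and turn it into an approximate differential equation for the distribution function.

## 2 General setup and assumptions

Fix a degree $k\ge0$, a number $\delta\in(0,1/2)$ and a constant $A_0$, and let $I=[\delta,1-\delta]^d$.

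**Assumption 1.** *The kernel is $K(u_1)\cdots K(u_d)$, where $K\in C^3(\mathbb R)$ is an even probability density which is nonincreasing on $[0,\infty)$ and vanishes outside $[-1,1]$.*

**Assumption 2.** *We have $\mathbf t_{\mathbf i}=(t_{1,i_1},\dots,t_{d,i_d})$ with $\int_0^{t_{j,i}}g_j=i/(n+1)$. The densities $g_j\in C^1[0,1]$ satisfy $g_j,\ 1/g_j,\ |g_j'|\le A_0$.*

**Assumption 3.** *The errors are independent, identically distributed and centered, with variance $\sigma^2$ and $\mathbb E\exp(\varepsilon_{\mathbf i}^2/(A_0\sigma)^2)\le2$.*

For bandwidths $\mathbf h=(h_1,\dots,h_d)$ we write

$$[\mathbf h]=h_1\cdots h_d,\qquad \omega=\max_j\{h_j+(nh_j)^{-1}\}.$$

Limits are taken along arbitrary sequences of $(n,d,\mathbf h)$, or of fields. The positive constants $c,C$ may change from line to line and never depend on $n$, $d$ or $\mathbf h$. The Euclidean norm is $|\cdot|$, and $\|X\|_S=\sup_S|X|$.

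## 3 Gaussian fields on boxes of arbitrary dimension

### 3.1 Notation and auxiliary results

Let $T=\prod_{j=1}^d[0,L_j]$ have volume $V>0$. Let $X(x)=W(\Phi(x))$, $x\in T$, where $W$ is the isonormal Gaussian process on a real Hilbert space. Put $r(x,y)=\langle\Phi(x),\Phi(y)\rangle$ and $M=\|X\|_T$.

**Assumption 4.** *For a fixed constant $A\ge1$ the following conditions hold.*

*(i) $\Phi$ is of class $C^3$, $\|\Phi\|=1$ and $\langle\partial_i\Phi,\partial_j\Phi\rangle=\delta_{ij}$.*

*(ii) The second and third derivatives of $\Phi$ have norm at most $A$ as multilinear maps.*

*(iii) $|r(x,y)|\le\exp(-|x-y|^2/A)$, and $r(x,y)=0$ if $\max_j|x_j-y_j|\ge A$.*

We use a version of $X$ with $C^2$ paths. The field is of *product type* if $\Phi(x)=a_1(x_1)\otimes\dots\otimes a_d(x_d)$ with unit vectors $a_j(x_j)$. Stationarity is not assumed.

Let $\phi$ be the standard normal density and let $H_j=(-1)^j\phi^{(j)}/\phi$ be the Hermite polynomials. Put $H_{-1}(u)=\int_u^\infty\phi/\phi(u)$, $\ell_j=L_j/\sqrt{2\pi}$ and $\ell_J=\prod_{j\in J}\ell_j$. Define

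$$\psi(u)=\phi(u)\sum_{J\subset\{1,\dots,d\}}\ell_JH_{|J|-1}(u),\qquad q(u)=-\psi'(u)=\phi(u)\sum_J\ell_JH_{|J|}(u). \tag{2}$$

This is the usual formula for the expected Euler characteristic of $\{X\ge u\}$ (Adler and Taylor (2007)). It involves the $\ell_j$ only through their elementary symmetric polynomials. The classical theory retains only

$$\psi_0(u)=(2\pi)^{-d/2}\,V u^{d-1}\phi(u).$$

**Lemma 1.** *For $u\ge2\sqrt d$ and $1\le j\le d$,*

*(i) $u/2\le H_j(u)/H_{j-1}(u)\le u$ and $\log(H_j(u)/u^j)=-\frac{j(j-1)}{2u^2}\,(1+O(d/u^2))$,*

*(ii) $u/2\le q(u)/\psi(u)\le2u$ and $q(u)/\psi(u)=u\,(1+O(d/u^2))$,*

*(iii) $\displaystyle 1\le\frac{\psi(u)}{\psi_0(u)}\cdot\frac{u^{d-1}}{H_{d-1}(u)}\le\prod_{i=1}^d\Big(1+\frac2{u\ell_i}\Big)$.*

Thus $\psi$ decreases strictly to zero on $[2\sqrt d,\infty)$. We denote by $u_\alpha$ the solution in this interval of

$$2\psi(u_\alpha)=-\log(1-\alpha). \tag{3}$$

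Its existence, at least eventually along a sequence, is part of the statements below.

### 3.2 Two limit theorems and their implications

**Theorem 1.** *Let Assumption 4 hold. There are constants $c,L_0>0$, depending only on $A$, such that for every $d\ge1$, every box with $V\ge L_0^d$ and all $0<\alpha\le1-1/V$,*

$$\big|\mathbb P(M>u_\alpha)-\alpha\big|\le\alpha\,V^{-c}.$$

No condition is placed on the individual side lengths. For a cube of fixed side $L\ge L_0$ the relative error is at most $L^{-cd}$, so the bound improves with the dimension.

**Corollary 1.** *Under the assumptions of Theorem 1 let $V\to\infty$, and let $b\ge2\sqrt d$ solve $\psi(b)=1$. Then*

$$\mathbb P\big(b(M-b)\le\kappa\big)\to e^{-2e^{-\kappa}},\qquad\kappa\in\mathbb R.$$

*If all $L_j\ge1$, then $b^2\sim u_\alpha^2\sim2\log V+d\log d$ for each fixed $\alpha$.*

In fixed dimension the index set has to grow for a Gumbel law to appear. In growing dimension the relevant quantity is its diameter.

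**Theorem 2.** *Let $X$ be of product type and satisfy Assumption 4. Let $d\to\infty$, let $\max_jL_j/\min_jL_j$ be bounded, and suppose that*

$$\frac{L_1^2+\dots+L_d^2}{\log d}\to\tau\in(0,\infty].$$

*Then, for every $\alpha\in(0,1)$,*

$$\mathbb P(M\le u_\alpha)\to\begin{cases}1-\alpha&\text{if }\tau>12,\\ 1&\text{if }\tau<12.\end{cases}$$

**Remark 1.** Sides of order $\sqrt{\log d/d}$ thus suffice. At that scale the value of $X$ at the center of the box has correlation $d^{-\tau/24+o(1)}$ with its value at a typical point. For $\tau<12$ this is much larger than $1/u_\alpha$, and the center acts as a common factor. The mechanism is analogous to the one found by Mittal and Ylvisaker (1975) for strongly dependent sequences. We do not treat the case $\tau=12$.

## 4 Nonparametric regression in growing dimension

Let $w_j(x)\in\mathbb R^n$ be the weight vector of the univariate local polynomial estimator of degree $k$ with design $(t_{j,i})_i$ and bandwidth $h_j$. The local least squares fit by polynomials of degree at most $k$ in each variable, and its standard deviation, are

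$$\hat f(x)=\sum_{\mathbf i}Y_{\mathbf i}\prod_{j=1}^dw_{j,i_j}(x_j),\qquad s(x)=\sigma\prod_{j=1}^d|w_j(x_j)|.$$

For $k=0$ this is the Nadaraya–Watson estimator. We compute $u_\alpha$ from (3) with the lengths

$$L_j=\int_\delta^{1-\delta}\big|(w_j/|w_j|)'(x)\big|\,dx.$$

**Theorem 3.** *Let Assumptions 1–3 hold. There are constants $c,\omega_0>0$ such that, if $\omega\le\omega_0$ and $[\mathbf h]\to0$, then for each $\alpha\in(0,1)$*

$$\mathbb P\Big(\sup_{x\in I}\frac{|\hat f(x)-\mathbb E\hat f(x)|}{s(x)}\le u_\alpha\Big)=1-\alpha+O\Big([\mathbf h]^c+\frac{(\log N)^{5/2}}{(N[\mathbf h])^{1/8}}\Big),$$

*uniformly in $n$, $d$ and $\mathbf h$. For normal errors the second term can be omitted.*

In particular, $n$ and $h_j=h$ may be fixed while $d\to\infty$. The error is then exponentially small in $d$. Moreover $u_\alpha\sim\sqrt{d\log d}$, which is of larger order than the Bonferroni value $\sqrt{2\log N}$ for the design points.

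**Corollary 2.** *In the setting of Theorem 3 let $N[\mathbf h]/(\log N)^{20}\to\infty$. Suppose that each $\partial_j^kf$ is Hölder continuous in $x_j$ with exponent $\theta\in(0,1]$ and constant $Q\sigma$. There is a constant $C_1$ such that, if*

$$C_1^d\,Q\,(\max_jh_j)^{k+\theta}\sqrt{N[\mathbf h]\log n}\to0,$$

*then the band $\hat f(x)\pm u_\alpha s(x)$, $x\in I$, covers $f$ with probability tending to $1-\alpha$.*

We now turn to the estimator $\tilde f$ of Proksch (2016), which fits polynomials of total degree at most $k$. Let $\widetilde K$ be its equivalent kernel on $\mathbb R^d$. We use the asymptotic standardization of that paper,

$$\tilde s(x)=\frac{\sigma\|\widetilde K\|_2}{\sqrt{N[\mathbf h]\,g_1(x_1)\cdots g_d(x_d)}},\qquad L_j=\frac{(1-2\delta)\nu}{h_j},\qquad\nu=\frac{\|\partial_1\widetilde K\|_2}{\|\widetilde K\|_2}. \tag{4}$$

**Theorem 4.** *Let Assumptions 1–3 hold, and let $d^3\omega\log n\to0$ and $N[\mathbf h]/(\log N)^{20}\to\infty$. With $u_\alpha$ computed from the lengths in (4),*

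$$\mathbb P\Big(\sup_{x\in I}|\tilde f(x)-\mathbb E\tilde f(x)|/\tilde s(x)\le u_\alpha\Big)\to1-\alpha.$$

There are two classical critical values. The first is the largest solution $u_\alpha^{(1)}$ of $2\psi_0(u)=-\log(1-\alpha)$. The second is its usual expansion

$$u_\alpha^{(2)}=l+\frac{\kappa_\alpha}l,\qquad l=\lambda+(d-1)\frac{\log\lambda}\lambda,\qquad\lambda^2=2\log\frac V{(2\pi)^{(d+1)/2}},$$

where $\kappa_\alpha=-\log(-\frac12\log(1-\alpha))$. With (4), this is the critical value of Proksch (2016), the matrix $\Lambda_2$ there being read as the covariance matrix of the gradient of the standardized limit field.

**Theorem 5.** *Let $h_1=\dots=h_d=h\to0$ and $N[\mathbf h]/(\log N)^{20}\to\infty$. Let $M_n$ be the standardized maximal deviation in Theorem 3 or in Theorem 4, under the respective assumptions, and let $\gamma\in[0,\infty]$.*

*(i) If $d/\log(1/h)\to\gamma$, then $\mathbb P(M_n\le u_\alpha^{(1)})\to(1-\alpha)^{\exp(-\gamma/4)}$.*

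*(ii) If $d\,(\log\log(1/h))^2/\log(1/h)\to\gamma$, then $\mathbb P(M_n\le u_\alpha^{(2)})\to(1-\alpha)^{\exp(-\gamma/4)}$.*

*In each case the nominal level is attained if and only if the ratio in question tends to zero.*

**Remark 2.** Both transitions occur while the bias is still negligible. Fix $Q$, put $p=k+\theta$, and choose $h$ by $(nh)^d=n^{p/(1+p)}$. Then $h^p(nh)^{d/2}\le n^{-p/(2+2p)}$, so Corollary 2 applies for all $d\le c\log n$. The band based on $u_\alpha^{(2)}$ is already conservative for $d\asymp\log n/(\log\log n)^2$, a range which Theorem 4 also covers. Outside the conditions of Corollary 2, Theorem 3 gives a band for $\mathbb E\hat f$, to which a bias bound has to be added. We have not computed numerical values for the constants.

## 5 Proofs of the results of Section 3

### 5.1 Proofs of auxiliary results

**Proof of Lemma 1.** The ratios $\varrho_j=H_j(u)/H_{j-1}(u)$ satisfy $\varrho_1=u$ and $\varrho_{j+1}=u-j/\varrho_j$. By induction, $u/2\le\varrho_j\le u$. Hence $\varrho_j=u(1+O(d/u^2))$ and $\log(\varrho_{j+1}/u)=-ju^{-2}(1+O(d/u^2))$, which gives (i). Mills' inequality gives $u\le\varrho_0\le u+1/u$. Since $q/\psi$ is a weighted mean of $\varrho_0,\dots,\varrho_d$, (ii) follows. The lower bound in (iii) comes from the term $|J|=d$, and the upper bound from $H_{|J|-1}\le(2/u)^{d-|J|}H_{d-1}$. $\square$

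For $x\in T$ let $J=\{j:0<x_j<L_j\}$. The set $T_J$ of points with a given $J$ consists of $2^{d-|J|}$ open faces. Put

$$\zeta=\nabla X(x),\qquad G=\nabla^2X(x)+X(x)I_d.$$

Differentiating the identities in Assumption 4(i) gives

$$\langle\Phi,\partial_i\Phi\rangle=0,\qquad\langle\Phi,\partial_{ij}\Phi\rangle=-\delta_{ij},\qquad\langle\partial_{ij}\Phi,\partial_l\Phi\rangle=0.$$

Therefore $X(x)$, $\zeta$ and $G$ are independent. Moreover, $\mathbb EG_{ij}G_{lm}=\langle\partial_{ij}\Phi,\partial_{lm}\Phi\rangle-\delta_{ij}\delta_{lm}$. The first term equals $-\langle\partial_{ijm}\Phi,\partial_l\Phi\rangle$ and is thus symmetric in all four indices. For Gaussian matrices with such a covariance, the principal submatrices satisfy

$$\mathbb E\det(vI-G_J)=H_{|J|}(v) \tag{5}$$

(Adler and Taylor (2007), Section 11.6). For $v\ge2\sqrt d$ define

$$X^0(y)=X(y)-X(x)r(x,y)-\sum_{j\in J}\zeta_j\partial_{x_j}r(x,y),\qquad X^v(y)=v\,r(x,y)+X^0(y),$$

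$$D=\frac{|\det(vI-G_J)|}{H_{|J|}(v)},\qquad \mathcal O=\{\zeta_j(y_j-x_j)\le0\text{ for all }j\notin J,\ y\in T\}.$$

The field $X^v$ has the law of $X$ given $X(x)=v$ and $\zeta_J=0$. Its Hessian at $x$ is $G-vI_d$. The event $\mathcal O$ has probability $2^{|J|-d}$, is independent of $D$, and contains $\{\|X^v\|_T\le v\}$. Let $\mu_v$ be the probability measure on $T$ which spreads the mass $\phi(v)\ell_JH_{|J|}(v)/q(v)$ uniformly over $T_J$.

**Lemma 2.** *On $[2\sqrt d,\infty)$ the distribution function $F$ of $M$ has the density*

$$p(v)=2q(v)\int_T\mathbb E\big[D\,\mathbf 1\{\|X^v\|_T\le v\}\,\big|\,\mathcal O\big]\,\mu_v(dx).$$

*For a Borel set $\mathcal A=-\mathcal A$ of paths, inserting $\mathbf 1\{X^v\in\mathcal A\}$ gives the density of $\mathbb P(M\in dv,\,X\in\mathcal A)$.*

*Proof.* Since $|r(x,y)|<1$ for $x\ne y$, the maximizer of $|X|$ is almost surely unique (Kim and Pollard (1990), Lemma 2.6). By symmetry, $\mathbb P(M\in B,X\in\mathcal A)$ is twice the expected number of points $x$ with $\nabla_JX(x)=0$, $X(x)\in B$, $\|X\|_T\le X(x)$ and $X\in\mathcal A$. By the weighted Rice formula, the contribution of $T_J$ to this expected number is

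$$(2\pi)^{-|J|/2}\int_B\int_{T_J}\mathbb E\big[|\det(vI-G_J)|\,\mathbf 1\{\|X^v\|_T\le v,\ X^v\in\mathcal A\}\big]\,dx\,\phi(v)\,dv,$$

where $dx$ is counting measure for $J=\emptyset$. Summation over $J$ gives the claim.

The Rice formula holds here for every nonnegative measurable weight. Indeed, near a point $x_0\in T_J$, regression gives $\nabla_JX(x)=P(x)\xi+Z(x)$. Here $\xi=\nabla_JX(x_0)$ is standard normal, $P(x)$ is deterministic and invertible, and $Z$ is the gradient of the independent residual field. Given that field, the critical points are the preimages of $\xi$ under the $C^1$ map $-P^{-1}Z$. The area formula for this map, followed by integration over the residual field, yields the Rice formula. $\square$

**Lemma 3.** *There is a constant $C_0$ such that the following holds for $v\ge C_0\sqrt d$ and all $x\in T$. Put $\beta=d^{3/2}/v\le d$ and $v_-=v-\beta/v$.*

*(i) $\mathbb ED^2\le C^d$ and $1\le\mathbb ED\le1+e^{-cv^2}$. For fields of product type, $\mathbb E(D-1)^2\le Cd/v^2$.*

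*(ii) For every box $B\subset T$ with sides $b_j$,*

$$\mathbb P(\|X\|_B>v_-)\le Cv^{-1}e^{C\beta-v^2/2}\prod_j\big(1+vb_j/\sqrt{2\pi}\big).$$

*(iii) For every closed $S\subset T$, $\ \mathbb P(\mathcal O,\ \|X^v\|_S>v)\le e^{-cv^2}+\mathbb P(\|X\|_S>v_-)$.*

*Proof.* Consider a centered Gaussian process indexed by a subset of a ball of radius $R$ in $\mathbb R^m$, with bounded variance and Lipschitz increments in $L^2$. By Dudley's bound, the expected supremum of its modulus is at most $C\sqrt{m\log(2+R)}$. We apply this to $(y,e)\mapsto e^T\nabla^2X^0(y)e$ with $|y-x|\le1$ and $|e|\le1$, using Assumption 4(ii). By Gaussian concentration, $\Gamma=\sup_{|y-x|\le1}\|\nabla^2X^0(y)\|\ge\|G\|$ satisfies $\mathbb Ee^{t\Gamma}\le\exp(Ct\sqrt d+Ct^2)$ for $t\ge0$. Hence, for large $C_0$,

$$\mathbb P(\Gamma>v/2)\le e^{-cv^2},\qquad\mathbb E(1+2\Gamma/v)^{4d}\le e^{C\beta}. \tag{6}$$

Factors $C^d$ in front of $e^{-cv^2}$ can be absorbed by enlarging $C_0$.

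(i) By Lemma 1, $D\le2^d(1+\Gamma/v)^d$, which gives the first bound. The determinant is positive on $\{\Gamma\le v/2\}$, so the second follows from (5), (6) and the Cauchy–Schwarz inequality.

For a field of product type the entries $G_{ij}$, $i\le j$, are independent with bounded variances, because $a_j$, $a_j'$ and $a_j''+a_j$ are mutually orthogonal. The Gaussian Poincaré inequality then gives

$$\operatorname{Var}\det(vI-G_J)\le C\,\mathbb E\|\operatorname{adj}(vI-G_J)\|_{HS}^2.$$

The squared norm is at most $4dv^{-2}\det(vI-G_J)^2$ on $\{\Gamma\le v/2\}$, and it is always at most $d(v+\Gamma)^{2|J|-2}$. Thus $\mathbb ED^2-1\le Cdv^{-2}\mathbb ED^2+e^{-cv^2}$. Together with $\mathbb ED\ge1$, this proves the last bound.

(ii) By Lemma 2 for the box $B$ and by (6), the density of $\|X\|_B$ at $t\ge v_-$ is at most $2e^{C\beta}\phi(t)\prod_j(1+tb_j/\sqrt{2\pi})$. The logarithmic derivative of this bound is at most $-t+d/t\le-v/2$. Integrate and use $v_-^2\ge v^2-2\beta$.

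(iii) Let $\eta=1/(2A)$ and $R^2=3A\log(v/\sqrt d)$. For large $C_0$, the quantity $\sqrt{d\log(2+R)}$ is an arbitrarily small multiple of $v$. So, outside an event of probability $e^{-cv^2}$,

$$\Gamma\le v/2\qquad\text{and}\qquad\sup_{|y-x|\le R}|X^0(y)|\le(1-e^{-\eta^2/A})\,v.$$

Suppose that these inequalities and $\mathcal O$ hold. We distinguish three cases.

If $|y-x|\le\eta$, then $\nabla_y^2r(x,\cdot)\preceq-I_d/2$ on the segment from $x$ to $y$. Hence $X^v$ is concave on this segment and starts from $v$ with nonpositive slope, so $X^v(y)\le v$. Since $r(x,y)\ge1-\eta^2/2>0$, we also have $X^v(y)\ge-v$.

If $\eta\le|y-x|\le R$, then $|X^v(y)|\le v$ by Assumption 4(iii).

If $|y-x|>R$, then $v|r(x,y)|\le\beta/v$, so $|X^v(y)|>v$ implies $|X^0(y)|>v_-$.

Finally, $X-X^0$ is independent of $X^0$. Anderson's inequality therefore gives $\mathbb P(\|X^0\|_S>v_-)\le\mathbb P(\|X\|_S>v_-)$. $\square$

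### 5.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Lemma 1 gives

$$\psi(v)\ge c^d\,V\,v^{d-1}e^{-v^2/2},\qquad v\ge2\sqrt d. \tag{7}$$

Let $u_*=(\frac12\log V)^{1/2}$. For large $L_0$ we have $u_*\ge C_0\sqrt d$ and $\psi(u_*)\ge\sqrt V\ge-\frac12\log(1-\alpha)$. Thus $u_\alpha$ exists and $u_\alpha\ge u_*$. For $v\ge u_\alpha$ it follows that

$$e^{-v^2}\le V^{-1/2},\qquad v^{d-1}e^{-v^2/2}\le C^dV^{-1/2}. \tag{8}$$

Fix such a $v$ and a point $x\in T$, and let $B=\{y\in T:\max_j|y_j-x_j|\le A\}$. For $y\notin B$ the function $r(\cdot,y)$ vanishes near $x$. Hence $X^v=X$ on $T\setminus B$, and this restriction is independent of $(\zeta,G)$. Consequently

$$\mathbb E\big[D\,\mathbf 1\{\|X^v\|_{T\setminus B}\le v\}\mid\mathcal O\big]=\mathbb ED\cdot\mathbb P(\|X\|_{T\setminus B}\le v).$$

The integrand in Lemma 2 therefore differs from $F(v)$ by at most

$$(\mathbb ED-1)+\mathbb P(\|X\|_B>v)+2^d(\mathbb ED^2)^{1/2}\,\mathbb P(\mathcal O,\ \|X^v\|_B>v)^{1/2}.$$

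By Lemma 3 this is at most $C^d(e^{-cv^2}+v^{d-1}e^{-v^2/2})^{1/2}$. By (8), and after enlarging $L_0$, it is at most $V^{-c}$. We have shown that

$$|p(v)-2q(v)F(v)|\le2q(v)V^{-c},\qquad v\ge u_\alpha.$$

Since $Fe^{2\psi}\to1$ at infinity,

$$1-F(u)e^{2\psi(u)}=\int_u^\infty(p-2qF)\,e^{2\psi}\,dv. \tag{9}$$

For $u=u_\alpha$ the right-hand side is at most $V^{-c}(e^{2\psi(u_\alpha)}-1)$ in modulus. Multiplication by $e^{-2\psi(u_\alpha)}=1-\alpha$ completes the proof. $\square$

**Proof of Corollary 1.** Let $u$ denote $b$ or $u_\alpha$. By (7),

$$u^2/d\ge(2\log V)/d+\log d-O(1)\to\infty.$$

Lemma 1(ii) gives $\psi(b+\kappa/b)\to e^{-\kappa}$, and Theorem 1 yields the limit law. If all $L_j\ge1$, Lemma 1(iii) also gives $u^2/d-\log(u^2/d)\le(2\log V)/d+\log d+O(1)$. This proves the second claim. $\square$

In the same way, for fixed $\alpha$, large $V$ and $|t|\le1/u_\alpha$,

$$\mathbb P(M\le u_\alpha+t)=1-\alpha+O(V^{-c}+u_\alpha|t|). \tag{10}$$

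### 5.3 Proof of Theorem 2

Let $L=\max_jL_j$ and $\Lambda=\sum_jL_j^2$, and let $x^\circ$ be the center of $T$. Passing to subsequences, we may assume that $L$ converges in $[0,\infty]$. An infinite limit is covered by Theorem 1, so let the limit be finite.

*Step 1: the relevant levels.* Since $L\sqrt d\to\infty$, (7) shows that $\psi(C\sqrt d)\to\infty$ for every $C\ge2$. Hence $u=u_\alpha$ exists, $u^2/d\to\infty$ and $uL\to\infty$. Lemma 1 also gives $u^2=O(d\log d)$ and $\psi(u+1)\to0$. By Lemmas 2 and 3(i), uniformly in $v\ge u-1$,

$$p(v)=2q(v)\Big(\int_T\mathbb P(\|X^v\|_T\le v\mid\mathcal O)\,\mu_v(dx)+o(1)\Big)\le3q(v). \tag{11}$$

The same holds with the additional condition $X^v\in\mathcal A$. Levels above $u+1$ are therefore negligible, and all further estimates are uniform in $v\in[u,u+1]$. For these levels $\psi(v)=O(1)$, so Lemma 1 implies

$$e^{-v^2/2}\prod_j(v\ell_j)\le e^{o(d)}. \tag{12}$$

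*Step 2: typical points.* Comparing the masses of $T_J$ and $T_{J\cup\{j\}}$ gives $\mu_v(j\notin J)\le2/(v\ell_j)$. The $\mu_v$-means of $d-|J|$ and of $\sum_{j\notin J}L_j$ are thus $O(d/(vL))=o(d)$ and $O(d/v)=o(v)$. Given $J$, the coordinates $x_j$, $j\in J$, are independent and uniform. By the Markov and Chebyshev inequalities, there is a set of $\mu_v$-measure $1-o(1)$ on which, uniformly,

$$d-|J|=o(d),\qquad\sum_{j\notin J}L_j=o(v),\qquad|x-x^\circ|^2=(1+o(1))\Lambda/12. \tag{13}$$

From now on $x$ lies in this set.

The factors $r_j(s,t)=\langle a_j(s),a_j(t)\rangle$ satisfy $r_j=1-(s-t)^2/2+O(|s-t|^3)$ and $|\partial_sr_j|\le|s-t|$. If $L\to0$, it follows that, uniformly on $T$,

$$r(x,y)=e^{-(1/2+o(1))|x-y|^2},\qquad|\partial_{x_j}r(x,y)|\le2|x_j-y_j|\,r(x,y). \tag{14}$$

*Step 3: the case $\tau<12$.* Here $L\to0$. By (13) and (14), $\rho=r(x,x^\circ)=d^{-\tau/24+o(1)}$, so $v\rho\to\infty$. We have

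$$X^v(x^\circ)=v\rho+\sum_{j\notin J}\zeta_j\partial_{x_j}r(x,x^\circ)+Z,$$

where $Z$ is centered, independent of $\zeta$, and has variance at most one. Given $\mathcal O$, the expected modulus of the sum is at most $2\rho\sum_{j\notin J}L_j=o(v\rho)$. Thus $\mathbb P(|X^v(x^\circ)|\le t\mid\mathcal O)\to0$ for every fixed $t$.

The version of (11) with this additional condition gives $\mathbb P(M>u,\ |X(x^\circ)|\le t)\to0$. Since $X(x^\circ)$ is standard normal and $t$ is arbitrary, $\mathbb P(M>u)\to0$.

*Step 4: the case $\tau>12$.* Choose $\eta\in(0,1/3)$ with $(1-3\eta)\tau>12$, and let

$$S=\{y\in T:|y-x|^2\le(1-2\eta)\Lambda/6\}.$$

For $y$ uniform on $T$, (13) gives $\mathbb E|y-x|^2=(1+o(1))\Lambda/6$. The sides of $T$ are comparable, so by Hoeffding's inequality the set $S'=\{y\in T:|y-x|^2\le(1-\eta)\Lambda/6\}$ has volume at most $e^{-cd}V$.

Cut $T$ into $m^d$ congruent boxes of diameter $\sqrt\Lambda/m$. Choose $m$ fixed and so large that every box meeting $S$ lies in $S'$. Then at most $m^de^{-cd}$ boxes meet $S$. By Lemma 3(ii), (12) and $v\ell_j\to\infty$, the probability that $|X|$ exceeds $v_-$ on a given box is at most $m^{-d}e^{o(d)}$. Since $\mathbb P(\mathcal O)=e^{-o(d)}$, Lemma 3(iii) now yields

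$$\mathbb P(\|X\|_S>v_-)\le e^{-cd},\qquad\mathbb P(\|X^v\|_S>v\mid\mathcal O)\to0. \tag{15}$$

For $y\notin S$ we claim that

$$|r(x,y)|+|\nabla_xr(x,y)|\le d^{-1-c}.$$

If $L\to0$, then (14) bounds the left-hand side by $e^{-(1-3\eta)\Lambda/12}$. Otherwise $\Lambda\ge cd$, and the product structure and Assumption 4(iii) give the bound $C\sqrt d\,e^{-|x-y|^2/A}\le e^{-cd}$. This proves the claim.

A field with the law of $X^v$ given $\mathcal O$ is

$$X+(v-X(x))\,r(x,\cdot)+(\bar\zeta-\zeta)^T\nabla_xr(x,\cdot),$$

where $\bar\zeta_j=0$ for $j\in J$, and $\bar\zeta_j=\pm|\zeta_j|$ with the sign required by $\mathcal O$ for $j\notin J$. On $T\setminus S$ it differs from $X$ by at most $(v+|X(x)|+2|\zeta|)d^{-1-c}=o_P(1/v)$. Also $v_-\le v-1/v$ for large $d$.

Together with (15), this shows that $\mathbb P(\|X^v\|_T\le v\mid\mathcal O)$ lies between $F(v-o(1/v))-o(1)$ and $F(v+o(1/v))+o(1)$. By (11) and Lemma 1(ii), $p=O(v)$ in this range, so both bounds equal $F(v)+o(1)$. Hence $p=2q\,(F+o(1))$ on $[u,u+1]$, and (9) gives $F(u)\to1-\alpha$. $\square$

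## 6 Proofs of the results of Section 4

### 6.1 Proofs of Theorem 3 and Corollary 2

We first consider one coordinate and drop the index $j$. Let $w^{[m]}$ and $K^{[m]}$ be the univariate weights and the equivalent kernel of degree $m\le k$. With $t_0=0$, let $\iota:\mathbb R^n\to L^2(\mathbb R)$ be the isometry which maps the $i$th unit vector to the normalized indicator of $(t_{i-1}/h,t_i/h]$.

**Lemma 4.** *For small $\omega$, uniformly in $x\in[\delta,1-\delta]$ and in the norm of $L^2$,*

$$\sqrt{nhg(x)}\;\iota\big((-h\partial_x)^pw^{[m]}(x)\big)=\begin{cases}(K^{[m]})^{(p)}(\cdot-x/h)+O(\omega),&p=0,1,\\ O(1),&p=2,3.\end{cases}$$

*Moreover, $\max_i|w_i^{[m]}(x)|\le C/(nh)$ and $\sum_i|w_i^{[m]}(x)|\le C$.*

*Proof.* Fix $x_0$, and put $n_0=nhg(x_0)$ and $U(u)=(1,u,\dots,u^m)^T$. Then

$$w_i^{[m]}(x)=\frac1{n_0}U(0)^TB(x)^{-1}(UK)\Big(\frac{t_i-x}h\Big),\qquad B(x)=\frac1{n_0}\sum_i(UU^TK)\Big(\frac{t_i-x}h\Big).$$

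The intervals defining $\iota$ have length $(1+O(\omega))/n_0$ in the window around $x_0$. Riemann approximation gives $B(x_0)=\int UU^TK+O(\omega)$, and this integral is positive definite. Since $\int(UU^TK)'=0$, it also gives $hB'(x_0)=O(\omega)$. The matrices $h^2B''(x_0)$ and $h^3B'''(x_0)$ are bounded.

For a Lipschitz function $\chi$ supported in $[-1,1]$, the image under $\iota$ of $n_0^{-1/2}(\chi((t_i-x_0)/h))_i$ is $\chi(\cdot-x_0/h)+O(\omega)$. If $\chi$ is only bounded, the image is $O(1)$. The claims follow by the product rule. $\square$

**Lemma 5.** *Let $a_1,\dots,a_d$ be $C^3$ curves of unit vectors in real or complex Hilbert spaces, with $a_j\perp a_j'$ and with first three derivatives bounded by $C$. Then the first three derivatives of $\Phi=a_1\otimes\dots\otimes a_d$ are bounded, as multilinear maps, independently of $d$.*

*Proof.* Let square brackets list the differentiated factors. For a unit vector $e$,

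$$\partial_e^3\Phi=\sum_ie_i^3[a_i''']+3\sum_ie_i^2\sum_{j\ne i}e_j[a_i'',a_j']+6\sum_{i<j<l}e_ie_je_l[a_i',a_j',a_l'].$$

The terms of the inner sum over $j$ are mutually orthogonal, and so are those of the last sum. The norm is therefore at most $C+3C^2+6C^3$. The first two derivatives are bounded in the same way, and polarization covers mixed directions. $\square$

**Lemma 6.** *Let $\Theta:I\to\mathbb R^N$ be $N^2$-Lipschitz, with $1/2\le|\Theta|\le2$ and $\max_{\mathbf i}|\Theta_{\mathbf i}|\le\mu$. Let $M_\varepsilon=\sup_I|\Theta^T\varepsilon|/\sigma$, and let $M_\xi$ be the same quantity for normal errors. With $\Delta=C\mu^{1/2}(\log N)^{5/2}$ we have, for all $u$,*

$$\mathbb P(M_\xi\le u-1/N)-\Delta\le\mathbb P(M_\varepsilon\le u)\le\mathbb P(M_\xi\le u+1/N)+\Delta.$$

*Proof.* We use Theorem 2.1 of Chernozhukov et al. (2022) in the following form. Let $Z_1,\dots,Z_N$ be independent centered vectors in $\mathbb R^p$, and let $B\ge1$. Suppose that, for all $i$ and $l$,

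$$c\le N^{-1}\sum_i\mathbb EZ_{il}^2\le C,\qquad N^{-1}\sum_i\mathbb EZ_{il}^4\le CB^2,\qquad\mathbb E\exp(Z_{il}^2/B^2)\le2.$$

Then the law of $N^{-1/2}\sum_iZ_i$ and the centered normal law with the same covariance differ on rectangles by at most $C(B^2\log^5(pN)/N)^{1/4}$.

Take an $N^{-4}$-net $x_1,\dots,x_p$ of $I$ with $\log p\le Cd\log N\le C\log^2N$. Apply the theorem to $Z_{\mathbf il}=\sqrt N\,\Theta_{\mathbf i}(x_l)\varepsilon_{\mathbf i}/\sigma$ with $B=C\mu\sqrt N$. With probability at least $1-1/N$ we have $|\varepsilon|\le\sigma N$, and then passing to the net changes the supremum by at most $1/N$. The exceptional probabilities are absorbed in $\Delta$ because $\mu^2\ge1/(4N)$. $\square$

**Proof of Theorem 3.** Let $a_j=w_j/|w_j|$. Since $K^{[k]}$ is orthogonal to its derivative, Lemma 4 gives

$$h_j|a_j'|=\|(K^{[k]})'\|_2/\|K^{[k]}\|_2+O(\omega).$$

Thus $L_j\asymp1/h_j$. After reparametrization by arc length, the first three derivatives of $a_j$ are uniformly bounded.

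In this parametrization $r_j(s,t)=1-(s-t)^2/2+O(|s-t|^3)$ uniformly, and $r_j=0$ for $|s-t|\ge C$. By Lemma 4, $r_j$ is within $O(\omega)$ of the autocorrelation of $K^{[k]}$ at a lag of order $|s-t|$. Outside any neighborhood of zero, the modulus of this autocorrelation is bounded away from one. For small $\omega_0$ we conclude that $|r_j(s,t)|\le e^{-c(s-t)^2}$.

By Lemma 5, the product field with $\Phi=\bigotimes_ja_j$ satisfies Assumption 4 with a fixed $A$. For normal errors this field is $(\hat f-\mathbb E\hat f)/s$. For small $\omega_0$ we have $V\ge[\mathbf h]^{-1/2}\ge L_0^d$, so Theorem 1 proves the claim in the normal case.

In general we apply Lemma 6 with $\mu^2=\prod_jC/(nh_j)\le(N[\mathbf h])^{-1/2}$. The shifts by $1/N$ are controlled by (10), since $u_\alpha^2=O(d\log(nd))$ by Corollary 1. $\square$

**Proof of Corollary 2.** Let $S_j$ be the univariate smoother acting on the $j$th variable. It reproduces polynomials of degree $k$, so $|(S_j-\mathrm{id})f|\le CQ\sigma h_j^{k+\theta}$ for $x_j\in[\delta,1-\delta]$. We have

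$$S_1\cdots S_d-\mathrm{id}=\sum_jS_1\cdots S_{j-1}(S_j-\mathrm{id}).$$

Lemma 4 therefore gives

$$\sup_I|\mathbb E\hat f-f|/s\le C^dQ\,(\max_jh_j)^{k+\theta}\sqrt{N[\mathbf h]}.$$

For large $C_1$ this is $o(1/u_\alpha)$. The claim follows from Lemma 6 and (10). $\square$

### 6.2 Proof of Theorem 4

Put $\Delta_m=K^{[m]}-K^{[m-1]}$ and $\Delta_{j,m}=w_j^{[m]}-w_j^{[m-1]}$, where terms of degree $-1$ are zero. Products of univariate orthonormal polynomials are orthonormal for a product weight. Hence the equivalent kernel and the weight vector of $\tilde f$ are

$$\widetilde K=\sum_{m_1+\dots+m_d\le k}\ \bigotimes_j\Delta_{m_j},\qquad\tilde w(x)=\sum_{m_1+\dots+m_d\le k}\ \bigotimes_j\Delta_{j,m_j}(x_j). \tag{16}$$

All $\Delta_m$ are even functions, $\Delta_0=K$, and $\Delta_m=0$ for odd $m$. Let $k_0=\lfloor k/2\rfloor$.

**Lemma 7.** *We have $\|\widetilde K\|_2\ge cd^{k_0}\|K\|_2^d$ and $c\le\nu\le C$. The map $\Phi(x)=\widetilde K(\cdot-x/\nu)/\|\widetilde K\|_2$ satisfies Assumption 4 with $A$ independent of $d$.*

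*Proof.* For $k\ge2$, $\Delta_2$ is a positive multiple of $(m_2-u^2)K(u)$, where $m_2=\int u^2K$. By Assumption 1,

$$\int(m_2-u^2)K^2=\int(m_2-u^2)\big(K(u)-K(\sqrt{m_2})\big)K(u)\,du>0.$$

By (16), $\langle\widetilde K,K^{\otimes d}\rangle/\|K\|_2^{2d}$ is thus a polynomial in $d$ of degree $k_0$ with positive leading coefficient. For $k\le1$ it equals one. This proves the first bound for large $d$. For the remaining $d$ it holds because $\int\widetilde K=1$.

Let $K_z=\sum_{m\le k}z^m\Delta_m$ on the circle $|z|=c_0/\sqrt d$. Then $K_z=K+O(c_0^2/d)$ in $C^3$, and Cauchy's formula gives

$$\widetilde K=\frac1{2\pi i}\oint K_z^{\otimes d}\sum_{m=0}^{2k_0}z^{-m-1}\,dz. \tag{17}$$

By the first bound, $\widetilde K/\|\widetilde K\|_2$ is therefore a mixture of the functions $(K_z/\|K_z\|_2)^{\otimes d}$ with respect to a complex measure of bounded total variation. Each $K_z$ is even and hence orthogonal to $K_z'$. Lemma 5 now bounds the first three derivatives of $t\mapsto\widetilde K(\cdot-t)/\|\widetilde K\|_2$. In particular, $\nu\le C$.

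The normalized cross-correlation of $K_z$ and $K_{z'}$ is even, has modulus at most one, and vanishes outside $[-2,2]$. For small $c_0$ it is $C^2$-close to the autocorrelation of $K$. Its modulus at lag $t$ is therefore at most $e^{-ct^2}$. It follows that the autocorrelation $\rho$ of $\widetilde K$ satisfies $|\rho(t)|\le Ce^{-c|t|^2}$. So there is an $R$ such that $|\rho(t)|\le\min(1/2,e^{-c|t|^2/2})$ for $|t|\ge R$.

The angle $\vartheta(t)=\arccos|\rho(t)|$ is subadditive, since the angle between lines is a metric. For $0<|t|<R$ and $m=\lceil R/|t|\rceil$ we get $\vartheta(t)\ge\vartheta(mt)/m\ge\pi|t|/(6R)$. Thus $|\rho(t)|\le e^{-c|t|^2}$ for all $t$, which also gives $\nu\ge c$.

Finally, $\widetilde K$ is supported in $[-1,1]^d$, even in each variable, and invariant under permutations. This gives the finite range of dependence and $\langle\partial_i\Phi,\partial_j\Phi\rangle=\delta_{ij}$. $\square$

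**Proof of Theorem 4.** Let $\Theta=\sigma\tilde w/\tilde s$, and embed $\mathbb R^N$ in $L^2(\mathbb R^d)$ by $\iota=\bigotimes_j\iota_j$. Both sums in (16) have a representation of the form (17), with $2k_0$ replaced by $k$.

Multiply the $j$th discrete factor by $\sqrt{nh_jg_j(x_j)}$. By Lemma 4, corresponding factors then differ by $O(\omega)$. Since $d\omega\to0$, their tensor products differ by $O(d\omega\|K\|_2^d)$. The contour integral contributes a factor $O(d^{k/2})$, and $k/2\le k_0+1/2$. By Lemma 7,

$$\Big\|\iota\Theta(x)-\widetilde K\big(\cdot-(x_j/h_j)_j\big)/\|\widetilde K\|_2\Big\|_2\le Cd^{3/2}\omega.$$

Both terms are $C^dn$-Lipschitz in $x$, and $\omega\ge n^{-1/2}$. Apply $W$ to both. By Dudley's bound, the two resulting Gaussian fields differ uniformly on $I$ by $O_P(d^{5/2}\omega\sqrt{\log n})$. This is $o_P(1/u_\alpha)$, because $u_\alpha^2=O(d\log n)$ and $d^3\omega\log n\to0$.

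The first field has the law of $(\tilde f-\mathbb E\tilde f)/\tilde s$ under normal errors. By Lemma 7, the maximum of the second satisfies (10) with the lengths (4). For general errors we apply Lemma 6 with $\mu^2\le C^d/(N[\mathbf h])\le(N[\mathbf h])^{-1/2}$. $\square$

### 6.3 Proof of Theorem 5

In both settings $L_j\asymp1/h$, and $\mathbb P(M_n\le u_\alpha)\to1-\alpha$ for every $\alpha$. By monotonicity, $\mathbb P(M_n\le u)\to e^{-2a}$ whenever $u\ge2\sqrt d$ and $\psi(u)\to a\in[0,\infty)$. It remains to evaluate $\psi$ at the two critical values. Put $t=\log(1/h)$.

Suppose that $u^2/d\to\infty$. The logarithm of the product in Lemma 1(iii) is $O(hd/u)=o(1+d^2/u^2)$. With Lemma 1(i) this gives

$$\log\frac{\psi(u)}{\psi_0(u)}=-(1+o(1))\frac{d^2}{2u^2}+o(1). \tag{18}$$

(i) As in the proof of Corollary 1, $u=u_\alpha^{(1)}$ satisfies $u^2\sim2dt+d\log d$. Hence

$$\frac{d^2}{2u^2}\sim\frac d{4t+2\log d}\to\frac\gamma4,$$

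and $2\psi(u)\to-e^{-\gamma/4}\log(1-\alpha)$.

(ii) Here $\lambda^2\sim2dt$. With $y=(d-1)\log\lambda/\lambda$,

$$\log\psi_0(l)=(d-1)\log(1+y/\lambda)-y^2/2.$$

The first term lies between $0$ and $y^2/\log\lambda$. Therefore

$$-\log\psi_0(l)=(1+o(1))\,\frac{(d-1)^2}d\cdot\frac{\log^2(dt)}{16\,t}.$$

If $0<\gamma<\infty$, then $d\to\infty$ and $\log(dt)\sim2\log t$, so the right-hand side tends to $\gamma/4$. The same limit holds for $\gamma=0$, where eventually $d\le t$, and for $\gamma=\infty$, where $\log(dt)\ge\log t$.

Since $l^2/d\to\infty$, we have $\psi_0(u_\alpha^{(2)})\sim e^{-\kappa_\alpha}\psi_0(l)$. At $u=u_\alpha^{(2)}$ the expression (18) tends to zero if $\gamma<\infty$, and it is bounded above in any case. Hence $2\psi(u_\alpha^{(2)})\to-e^{-\gamma/4}\log(1-\alpha)$.

The final assertion of the theorem follows by passing to subsequences. $\square$
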